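# Self-Tuning Spectral Clustering: A Sharp Threshold for the Number of Neighbors, and Consistency with a Single Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neighbors self-tuning spectral clustering needs. The method gives a pair of points the weight $\exp(-|x-y|^2/\sigma_x\sigma_y)$, where $\sigma_x$ is the distance from $x$ to its $k$th nearest neighbor. Practice uses a small constant $k$, whereas existing guarantees need $k$ at least of order $\log n$. For $n$ samples from any smooth positive density on a closed manifold of dimension $d\ge2$, we prove that spectral consistency has a sharp threshold at $k=\log n/(d\log\log n)$. Below it, the principal eigenvectors are asymptotically constant on all but $o(n)$ points. The failure is caused by the product $\sigma_x\sigma_y$. With $\sigma_x^2+\sigma_y^2$ in its place, the method is consistent with $k=1$ when $d\ge3$, and with a constant $k$ when $d=2$. The proofs combine bounds on a longest-leg path distance with high-contrast homogenization.

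## 1 Introduction

Spectral clustering builds a weighted graph on the data and partitions it using the principal eigenvectors of a graph Laplacian (Ng et al., 2002; von Luxburg, 2007). Its output depends heavily on the length scale of the weights, and no single scale suits data whose density varies. The standard remedy is the *self-tuning* rule of Zelnik-Manor and Perona (2004). Each point $x$ receives its own scale $\sigma_x$, the distance to its $k$th nearest neighbor, and
$$W_{xy}=\exp\big(-|x-y|^2/\sigma_x\sigma_y\big).\tag{1.1}$$
They used $k=7$, and small constant values remain customary.

Existing theory takes $k$ at least of order $\log n$, so that every $\sigma_x$ is close to a deterministic function of the density. For smaller $k$ this approximation fails, and for constant $k$ the relative fluctuations of even a typical $\sigma_x$ do not vanish. To our knowledge, it has remained open whether the method is consistent in this range, and how slowly $k$ may grow. This article answers both questions.

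### 1.1 Summary of Results

First, we find the *sharp threshold* for (1.1). The eigenvalues and eigenvectors converge to those of a weighted Laplace operator if $k\ge(1+\epsilon)\log n/(d\log\log n)$. The spectral embedding collapses if $k\le(1-\epsilon)\log n/(d\log\log n)$.

Second, we show that the threshold is *determined by how the two scales are combined*. We assign each rule an index $\theta\in[0,1]$, which measures the influence of the smaller scale. For $\theta>0$ the threshold is $2\theta\log n/(d\log\log n)$.

Third, we prove that rules of index zero are *consistent with a bounded number of neighbors*. For $d\ge3$, the weights $\exp(-|x-y|^2/(\sigma_x^2+\sigma_y^2))$ with $k=1$ are consistent for every smooth positive density. They have no parameter to tune and do not use the dimension.

**Article outline.** Section 2 reviews earlier work, and Section 3 states the main theorems. Section 4 studies paths and traps in the graph and proves the negative result. Section 5 proves the positive results. The homogenization estimate is proved in Appendix A.

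### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $d$, $\nu=\rho\,\mathrm{vol}$ | manifold, its dimension, sampling measure |
| $X$, $n$, $k$ | sample, its size, number of neighbors |
| $\Phi$, $\theta$ | tuning rule and its index |
| $\Vert u\Vert_n^2$ | $n^{-1}\sum_{x\in X}u(x)^2$ |
| $E(u)$ | $\sum_{\{x,y\}}W_{xy}(u(x)-u(y))^2$ |
| $s\vee t$, $s\wedge t$ | maximum, minimum |

*With high probability* means with probability tending to one. The positive constants $c,C$ do not depend on $n$ or $k$, and $n$ is always sufficiently large.

## 2 Background

### 2.1 Continuum Limits of Graph Laplacians

Let $\deg(x)=\sum_yW_{xy}$. We consider
$$L=\mathrm{diag}(\deg)-W,\qquad L_{\rm RW}=\mathrm{diag}(\deg)^{-1}L.$$
The symmetric normalized Laplacian has the eigenvalues of $L_{\rm RW}$. Its eigenvectors differ by the factor $\deg^{1/2}$, which the row normalization of Ng et al. (2002) removes.

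For a global bandwidth, García Trillos and Slepčev (2018) proved spectral convergence above the connectivity scale. Calder and García Trillos (2022) obtained rates, including for $k$-nearest neighbor graphs. Limits of self-tuned Laplacians were studied by Ting et al. (2010), Cheng and Wu (2022), and Cheng, Tan and Wu (2024), the last for several ways of combining the two scales. These results use neighborhoods containing at least order $\log n$ points.

### 2.2 Homogenization

When neighborhoods are small, randomness averages out only over many of them. Armstrong and Venkatraman (2023) used homogenization to prove spectral convergence at bounded mean degree, on the percolation cluster of a homogeneous Poisson process. For lattice conductances, Flegel, Heida and Slowik (2019) describe how spectral homogenization competes with localization on traps.

The ratio between our strong and weak connections grows with $n$. Armstrong and Kuusi (2025) developed a theory for such high contrast in divergence-form equations. Armstrong, Kuusi and Loher (2026) proved that these equations homogenize at a length scale polynomial in the contrast.

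We need a version for networks, which we prove under a symmetry assumption that shortens the argument. The dual subadditive quantities and the multiscale Poincaré inequality come from Armstrong, Kuusi and Mourrat (2019). The use of coarse-grained ellipticity bounds and a pigeonhole argument over scales comes from Armstrong and Kuusi (2025).

### 2.3 Path-Based Distances

The longest-leg distance between two points minimizes, over paths joining them, the largest cost of an edge. Fischer and Buhmann (2003) used it for clustering. Little, Maggioni and Murphy (2020), following Arias-Castro (2011), bound it by covering the support with balls that each contain a sample point. We use this covering argument with the edge cost $-\log W_{xy}$. Here each ball must contain a sample point whose own scale is not too small.

## 3 Major Contributions

### 3.1 A Motivating Example

The following heuristic is made precise in Section 4.3. Suppose that $k+1$ points fall in a ball $t$ times the usual $k$-neighbor radius, with $t\ll1$. Their scales shrink by the factor $t$, so under (1.1) the edges leaving this clump have weight about $e^{-1/t}$. If $1/t\gg\log n$, the clump produces an eigenvalue below all the nonzero eigenvalues that reflect the manifold. Such a clump has probability about $t^{dk}$ at a given location, so it occurs somewhere when $n(\log n)^{-dk}\gg1$.

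With $\sigma_x^2+\sigma_y^2$ in the denominator, a single nearby point of ordinary scale keeps the clump attached.

### 3.2 Data Model and Assumptions

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. The sample $X$ consists of $n$ independent draws from $\nu=\rho\,\mathrm{vol}$, where $\rho$ is smooth and positive. Throughout, $1\le k\le n^{o(1)}$, and $\sigma_x$ is the Euclidean distance from $x$ to the $k$th nearest other sample point. We set $W_{xx}=0$ and
$$W_{xy}=\exp\Big(-\Phi\Big(\frac{|x-y|}{\sigma_x},\frac{|x-y|}{\sigma_y}\Big)\Big).$$

**Definition 3.1.** A *tuning rule of index* $\theta\in[0,1]$ is a symmetric function $\Phi:(0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, such that $\Phi(\lambda s,\lambda t)\le\lambda^2\Phi(s,t)$ for $\lambda\ge1$ and
$$c\,G_\theta\le\Phi\le C(1+G_\theta),\qquad G_\theta(s,t)=(s\vee t)^{2\theta}(s\wedge t)^{2-2\theta}.$$

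Common choices are listed below, with $r=|x-y|$.

| Weight | Index |
|---|---|
| $\exp(-r^2/(\sigma_x\wedge\sigma_y)^2)$ | $1$ |
| $\exp(-r^2/\sigma_x\sigma_y)$ | $1/2$ |
| $\exp(-r^2/(\sigma_x^2+\sigma_y^2))$ or $\exp(-r^2/(\sigma_x\vee\sigma_y)^2)$ | $0$ |
| $\frac12\big(\exp(-r^2/\sigma_x^2)+\exp(-r^2/\sigma_y^2)\big)$ | $0$ |

The limit operator is the one known from the theory for large $k$:
$$\Delta_\rho f=-\rho^{-1}\mathrm{div}\big(\rho^{1-2/d}\nabla f\big)\quad\text{on }L^2(\nu).$$
Let $0=\mu_1<\mu_2\le\cdots$ be its eigenvalues. For either graph Laplacian, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues and $\phi_j$ the eigenvectors, with $\|\phi_j\|_n=1$.

**Definition 3.2.** A graph Laplacian is *spectrally consistent* if there are deterministic $\kappa_n>0$ such that, for every fixed $j$, in probability,
$$\lambda_j/\kappa_n\to\mu_j,\qquad \min\big\{\|\phi_j-\psi\|_n:\ \Delta_\rho\psi=\mu_j\psi,\ \|\psi\|_{L^2(\nu)}=1\big\}\to0.$$

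### 3.3 Overview of Main Results

**Theorem 3.3 (Positive index).** *Let $\Phi$ have index $\theta>0$, fix $\epsilon\in(0,1)$, and put*
$$k_*=\frac{2\theta}{d}\,\frac{\log n}{\log\log n}.$$

*(i) If $k\ge(1+\epsilon)k_*$, then $L$ and $L_{\rm RW}$ are spectrally consistent.*

*(ii) If $k\le(1-\epsilon)k_*$, then neither is. With high probability there is a set $S\subset X$ with $|X\setminus S|=o(n)$ such that, for both Laplacians and all $j\le n^{\epsilon^2/2}$,*
$$\lambda_j\le e^{-c(\log n)^{1+\epsilon}},\qquad\max_{x,y\in S}|\phi_j(x)-\phi_j(y)|\le e^{-c(\log n)^{1+\epsilon}}.$$

**Theorem 3.4 (Index zero).** *Let $\Phi$ have index $0$. If $d\ge3$, then $L$ and $L_{\rm RW}$ are spectrally consistent for every $k\ge1$. If $d=2$, they are spectrally consistent for $k\ge k_0$, where $k_0$ depends only on $\Phi$.*

The normalization $\kappa_n$ that we construct depends on neither $\mathcal M$ nor $\rho$.

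These statements translate directly to clustering. If $\mu_2$ is simple, its eigenfunction vanishes only on a null set. In the consistent cases, the sign of $\phi_2$ therefore recovers the population partition on all but $o(n)$ points. In Theorem 3.3(ii), the embedding by any fixed number of principal eigenvectors sends all but $o(n)$ points into a set of vanishing diameter.

## 4 Finite Sample Analysis of the Self-Tuned Graph

Multiply lengths on $\mathcal M$ by $\rho^{1/d}$. The resulting Riemannian metric has volume measure $\nu$ and Laplace–Beltrami operator $\Delta_\rho$. From now on, balls and gradients on $\mathcal M$ refer to this metric. Write $\delta$ for its distance, $\mathcal D(f)=\int|\nabla f|^2d\nu$ for its Dirichlet form, and $r_x$ for the $k$th nearest neighbor distance of $x$ with respect to $\delta$.

We use the scales
$$R=(k/n)^{1/d},\qquad R_*=C_0\Big(\frac{k+\log n}{n}\Big)^{1/d},\qquad b=R(\log n)^2,$$
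and the ratio $T=R_*/R$. The large constant $C_0$ is fixed in Lemma 4.1. Note that $1\le T^2\le C\log n$.

A Poisson process of intensity $n\nu$ has exactly $n$ points with probability at least $cn^{-1/2}$. Hence an event that fails with probability $O(n^{-2})$ for this process holds with high probability for $X$. We use this fact repeatedly.

### 4.1 Points of Ordinary Scale

**Lemma 4.1.** *There are constants $c_0,C_0$, depending only on $d$, such that with high probability the following hold for all $\xi\in\mathcal M$.*

*(i) $B(\xi,R_*)$ contains at least $k+1$ sample points, and $B(\xi,b)$ contains at most $Cnb^d=n^{o(1)}$.*

*(ii) $B(\xi,R_*)$ contains an anchor, meaning a sample point $y$ with $r_y\ge c_0R$.*

*Proof.* Work with the Poisson process. At these scales, the measure of a ball is $1+o(1)$ times its Euclidean value. Part (i) follows from Chernoff's bound and union bounds over nets of size $O(n)$.

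For (ii), choose $c_0$ so that a ball of radius $2c_0R$ contains at most $k/8$ points on average. Call such a ball *successful* if it contains at most k points and the concentric ball of radius $c_0R$ is nonempty. Any point in the inner ball is then an anchor.

Failure has probability at most $e^{-ck}+\mathbb P(\mathrm{Poisson}(k/8)>k)\le2e^{-ck}$. For bounded $k$, success has probability bounded below, since it suffices to have exactly one point and for it to lie in the inner ball. After decreasing $c$, failure therefore has probability at most $e^{-ck}$ for every $k\ge1$.

A ball of radius $R_*/2$ contains at least $cT^d$ disjoint balls of radius $2c_0R$. They all fail with probability at most $\exp(-ckT^d)\le n^{-10}$, provided that $C_0$ is large. A union bound over an $R_*/2$-net completes the proof. ∎

We work on this event from now on. In particular, $r_x\le R_*$ for all $x$.

Euclidean distance and $\delta$ are comparable on $\mathcal M$. Within distance $2b$ of $x$, their ratio is $(1+O(b))\rho(x)^{-1/d}$. Consequently,
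$$\frac{|x-y|}{\sigma_x}\ge c\,\frac{\delta(x,y)}{r_x}\ \text{ always},\qquad\frac{|x-y|}{\sigma_x}=(1+O(b))\frac{\delta(x,y)}{r_x}\ \text{ if }\delta(x,y)\le2b.\tag{4.1}$$
Since $G_\theta\ge(s\wedge t)^2$ and $b/R_*\ge c(\log n)^{3/2}$, this implies
$$W_{xy}\le n^{-10}\quad\text{if }\delta(x,y)\ge b/2.\tag{4.2}$$

We also record an unconditional bound. For a given sample point $x$ and $t\le1$,
$$\mathbb P(r_x\le tR)\le\binom nk\Big(\frac{Ct^dk}{n}\Big)^k\le(Ct^d)^k.\tag{4.3}$$

### 4.2 Upper-Bounding the Bottleneck

**Definition 4.2.** For sample points with $\delta(x,y)\le b$, let $\Lambda(x,y)$ be the minimum, over paths from $x$ to $y$ in $X\cap B(x,2b)$, of the largest value of $-\log W$ on an edge of the path. The *bottleneck* $\Lambda_n$ is the maximum of $\Lambda(x,y)$ over all such pairs.

**Lemma 4.3.** *Any $x,y\in X$ are joined by a path that stays within $R_*$ of a minimizing geodesic and whose edges satisfy*
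$$-\log W\le CT^2\Big(1+\frac R{r_x\wedge r_y}\Big)^{2\theta}.$$
*The constant depends only on $d$ and $\Phi$.*

*Proof.* Mark points along the geodesic at spacing at most $R_*$, including its endpoints. Choose an anchor within $R_*$ of each mark. Pass from $x$ through these anchors to $y$, erasing loops. Every edge has length at most $3R_*$ and has an anchor at one end. By (4.1), the smaller argument of $\Phi$ is at most $CT$, and the larger is at most $CT(1+R/(r_x\wedge r_y))$. Now apply Definition 3.1. ∎

**Theorem 4.4.** *With high probability:*

*(i) If $\theta>0$ and $k\ge(1+\epsilon)k_*$, then $\Lambda_n=o(\log n)$.*

*(ii) If $\theta=0$, then $\Lambda_n\le C(1+k^{-1}\log n)^{2/d}$, where $C$ depends only on $d$ and $\Phi$.*

*Proof.* Part (ii) is immediate from Lemma 4.3. For (i), define $t$ by $t^{-2\theta}=(\log n)^{1/(1+\epsilon/2)}$. By (4.3),
$$\mathbb P\big(\min_xr_x\le tR\big)\le n^{1-(1+\epsilon)/(1+\epsilon/2)+o(1)}\to0.$$
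Here $T^2\le C\log\log n$, so Lemma 4.3 gives $\Lambda_n\le C(\log\log n)(\log n)^{1/(1+\epsilon/2)}$. ∎

### 4.3 Traps Below the Threshold

*Proof of Theorem 3.3(ii).* Define $t$ by $t^{-2\theta}=T^2(\log n)^{1+\epsilon}$. Fix at least $cn/k$ disjoint balls of radius $R$. Call one a *trap* if it contains exactly $k+1$ points, all in the concentric ball of radius $tR$. For the Poisson process these events are independent, and each has probability at least
$$e^{-Ck}\frac{(ckt^d)^{k+1}}{(k+1)!}\ge(ct^d)^{k+1}.$$
Since $k=o(\log n)$, we have $k\log T=o(\log n)$. It follows that
$$(k+1)\log\frac1{ct^d}\le\frac{d(k+1)}{2\theta}(1+\epsilon)\log\log n+o(\log n)\le(1-\epsilon^2+o(1))\log n.$$
By Chernoff's bound, there are at least $n^{\epsilon^2/2}$ traps with high probability.

Let $x$ be in a trap and $y$ outside it. Then $\delta(x,y)\ge R/2$, $r_x\le2tR$ and $r_y\le R_*$. By (4.1) and the monotonicity of $G_\theta$,
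$$-\log W_{xy}\ge c\,t^{-2\theta}T^{-(2-2\theta)}\ge c(\log n)^{1+\epsilon}.$$
Two points in the same trap are among each other's $k$ nearest neighbors, so their weight is at least $e^{-\Phi(1,1)}$. Degrees in traps are thus bounded below.

On the span of the indicators of the traps, the Rayleigh quotient of either Laplacian is therefore at most $Cne^{-c(\log n)^{1+\epsilon}}$. The min-max principle gives the bound on $\lambda_j$. Since degrees are at most $n$, we also have $E(\phi_j)\le n^2\lambda_j$.

Let $S=\{x:r_x\ge R(\log n)^{-\epsilon/4}\}$. By (4.3) and Markov's inequality, $|X\setminus S|=o(n)$ with high probability. Lemma 4.3 joins any $x,y\in S$ by a simple path with $-\log W\le C(\log n)^{1+\epsilon/2}$ on every edge. Cauchy–Schwarz along this path gives
$$|\phi_j(x)-\phi_j(y)|^2\le n\,e^{C(\log n)^{1+\epsilon/2}}E(\phi_j)\le e^{-c(\log n)^{1+\epsilon}}.$$

Finally, the empirical variance on $S$ of a unit eigenfunction for $\mu_2$ tends to $1$, uniformly over such eigenfunctions. So $\phi_2$ cannot approach them. ∎

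## 5 Performance Guarantees for Self-Tuned Laplacians

A small bottleneck excludes traps. We now show that it also forces convergence of the spectrum.

**Theorem 5.1.** *There is $\eta=\eta(d)>0$ with the following property. For any tuning rule, if $\Lambda_n\le\eta\log n$ with high probability, then $L$ and $L_{\rm RW}$ are spectrally consistent.*

Together with Theorem 4.4, this proves Theorem 3.3(i) and Theorem 3.4. Indeed, the bound in Theorem 4.4(ii) is $o(\log n)$ when $d\ge3$. When $d=2$, it is at most $\eta\log n$ for $k\ge2C/\eta$.

We first state an estimate for an abstract network and then apply it in small charts of $\mathcal M$.

### 5.1 Block Networks

**Assumption 1 (Block network of contrast $\Theta\ge2$).** Each $z\in\mathbb Z^d$ carries a finite random set $V_z$ of vertices, called a block, with a distinguished *terminal* $o_z$. Vertices are joined by symmetric random conductances $c_{xy}\ge0$. Blocks $z,z'$ are adjacent if $|z-z'|_\infty=1$.

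1. Edges join only equal or adjacent blocks, and $\sum_{x\in V_z}\sum_yc_{xy}\le\Theta$.
2. Each terminal is joined with conductance at least $1/\Theta$ to every other vertex of its block and to every adjacent terminal.
3. The law is invariant under translations of $\mathbb Z^d$ and signed permutations of the coordinates.
4. Two families of blocks at $\ell^\infty$ distance more than $10$, taken with their incident conductances, are independent.

For functions $u,v$ on the vertices, define
$$e_z(u,v)=\frac12\sum_{x\in V_z}\sum_yc_{xy}(u(x)-u(y))(v(x)-v(y)),\qquad\nabla_iu(z)=\frac{u(o_{z+\mathbf e_i})-u(o_{z-\mathbf e_i})}2,$$
and $e_z(u)=e_z(u,u)$. For a lattice cube $Q$, let $e_Q$ and $(\nabla u)_Q$ be the averages over $z\in Q$. Let $Q^\circ$ consist of the sites whose adjacent sites all lie in $Q$. Let $\ell_p$ be the function equal to $p\cdot z$ on $V_z$. Define symmetric matrices by
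$$p\cdot\mathbf A(Q)p=\min\{e_Q(v):v=\ell_p\text{ outside the blocks of }Q^\circ\},$$
$$q\cdot\mathbf B(Q)q=\max_u\{2q\cdot(\nabla u)_Q-e_Q(u)\}.$$
Optimizing over $q$ shows that, for every $u$,
$$|(\nabla u)_Q|^2\le\|\mathbf B(Q)\|\,e_Q(u).\tag{5.1}$$

**Theorem 5.2.** *There is $C_*=C_*(d)\ge1$ with the following property. For every $\gamma>0$ there is $N_0(\gamma,d)$ such that, if the side $N$ of $Q$ is a power of $3$ and $N\ge N_0\Theta^{C_*}$, then with probability at least $1-e^{-N}$,*
$$\mathbf A(Q)\le(1+\gamma)\,a\,I,\qquad\mathbf B(Q)\le(1+\gamma)\,a^{-1}I.$$
*Here $a=\mathbb E\,\mathbf A_{11}(Q)\ge1/\Theta$.*

The proof is in Appendix A.

### 5.2 From the Sample to a Block Network

Set $\eta=1/(100d^2C_*)$ and $\Theta=n^{2\eta}$, and assume that $\Lambda_n\le\eta\log n$. Let $N$ be the power of $3$ for which $h=Nb$ lies in $[n^{-1/(2d)},3n^{-1/(2d)})$. Then
$$N=n^{1/(2d)-o(1)},\qquad N/\Theta^{C_*}\to\infty,\qquad h^2\le b,\qquad n^{(2+6d)\eta}h^{1/4}\to0.\tag{5.2}$$
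Let $Q$ be the lattice cube of side $N$ centered at the origin.

#### 5.2.1 The Flat Model

Let $Y$ be a Poisson process of intensity $n$ on $\mathbb R^d$. The block $V_z$ consists of a new vertex $o_z$ and the points of $Y$ in the cell $b(z+[-\frac12,\frac12)^d)$. If the cell has more than $2nb^d$ points, we discard them.

For $x\in Y$, let $s_x$ be the minimum of $b$ and the $k$th nearest neighbor distance in $Y$. Distinct retained points with $|x-y|\le b$ are joined with conductance
$$c_{xy}=\exp\big(-\Phi(|x-y|/s_x,\ |x-y|/s_y)\big).$$
The terminal edges required by Assumption 1 have conductance exactly $1/\Theta$, and there are no other edges. Since $nb^d=n^{o(1)}$, Assumption 1 holds. With $a$ as in Theorem 5.2, put
$$a_n=b^{2-d}a,\qquad\mathcal E(u)=E(u)/a_n.$$

**Lemma 5.3.** *There are smooth maps $\Psi_l:(-\frac h2-5b,\frac h2+5b)^d\to\mathcal M$, with disjoint images and uniformly bounded second derivatives, that carry Lebesgue measure to $\nu$ and distort distances by a factor $1+O(\sqrt h)$. The sets $U_l=\Psi_l([-\frac h2,\frac h2)^d)$ cover all but measure $O(\sqrt h)$.*

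*Proof.* In any chart, replacing the first coordinate by the integral of the density of $\nu$ in that coordinate makes the chart measure preserving. Using finitely many coordinate balls, divide $\mathcal M$ into pieces that are relatively compact in such charts and whose boundaries lie in finitely many smooth hypersurfaces.

Tile each piece by coordinate cubes of side $\sqrt h$, losing measure $O(\sqrt h)$. On each cube, a linear change of variables of determinant one makes the metric Euclidean at the center, and hence Euclidean up to $O(\sqrt h)$ within distance $O(\sqrt h)$. Tile the resulting parallelepiped by cubes of side $h+10b$. This step and the margins lose a further fraction $O(\sqrt h+b/h)=O(\sqrt h)$. ∎

Let $X_l=X\cap U_l$, and call the remaining sample points *exterior*. With high probability there are at most $n\sqrt h\log n$ of them.

For a Poisson sample, the points in each chart pull back to a copy of $Y$ on the domain of $\Psi_l$. They determine all edges incident to the blocks of $Q$. Chernoff's bound, Theorem 5.2 and a union bound show that, with high probability, no point in or adjacent to these blocks is discarded, and in every chart
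$$\mathbf A(Q)\le(1+o(1))\,aI,\qquad\mathbf B(Q)\le(1+o(1))\,a^{-1}I.\tag{5.3}$$

We identify sample points with their preimages. For $x\in X_l$ and a sample point $y$ within flat distance $b$ of $x$,
$$|W_{xy}-c_{xy}|\le C\sqrt h.\tag{5.4}$$
Indeed, the arguments of $\Phi$ agree up to a factor $1+O(\sqrt h)$, by (4.1) and Lemma 5.3. By Definition 3.1 so do its values, and $te^{-t}$ is bounded. All other pairs involving $x$ are covered by (4.2).

#### 5.2.2 Supporting Lemmata

The first lemma uses the bottleneck to control an unweighted energy,
$$E_0(u)=\sum_{\{x,y\}:\ \delta(x,y)\le20db}(u(x)-u(y))^2.$$

**Lemma 5.4.** *For every $u:X\to\mathbb R$,*
$$E_0(u)\le n^{\eta+o(1)}E(u),\qquad b^{d-2}E_0(u)\le n^{4\eta}\mathcal E(u).$$

*Proof.* By Lemma 4.1, each pair in the sum is linked by $O(1)$ sample points at consecutive distances at most $b$. By Definition 4.2, it is therefore joined by a simple path of diameter $O(b)$ with all weights at least $n^{-\eta}$. Each such path has $n^{o(1)}$ edges, and each edge is used by $n^{o(1)}$ pairs. Cauchy–Schwarz along the paths gives the first bound. The second follows from $a\ge n^{-2\eta}$. ∎

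Next we consider the denominators of the Rayleigh quotients. Let $\omega(x)=1$ for $L$, and $\omega(x)=\deg(x)$ for $L_{\rm RW}$. In the flat model, let $\omega_z$ be the sum of the corresponding quantity over $V_z$, ignoring terminals and their edges. Put
$$\bar\omega=\mathbb E\,\omega_z,\qquad\pi(x)=b^d\omega(x)/\bar\omega,\qquad\|u\|_\pi^2=\sum_x\pi(x)u(x)^2.$$
For $L$, this gives $\|u\|_\pi=(1+o(1))\|u\|_n$.

**Lemma 5.5.** *With high probability, $\max_x\pi(x)\le n^{-1+\eta+o(1)}$, and for all $F\in C^1(\mathcal M)$,*
$$\Big|\sum_x\pi(x)F(x)-\int F\,d\nu\Big|\le o(1)\int|F|\,d\nu+n^{2\eta}\sqrt h\,\|F\|_{C^1}.$$

*Proof.* The variables $\omega_z$ lie in $[0,\Theta]$ and split into $O(1)$ independent families. Hoeffding's inequality, (4.2) and (5.4) give, in every chart,
$$\sum_{x\in X_l}\omega(x)=N^d\big(\bar\omega+O(N^{-1/4})\big).$$
Every cell contains a sample point, and $n^{-\eta}\le\omega(x)\le n^{o(1)}$. It follows that $\bar\omega\ge n^{-\eta}/2$. This proves the bound on $\pi$ and shows that $\pi(X_l)=(1+o(1))h^d$, uniformly in $l$.

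The exterior points have total mass at most $n^{\eta+o(1)}\sqrt h$. Since $\nu(U_l)=h^d$ and $F$ varies by $O(h\|F\|_{C^1})$ on $U_l$, the claim follows. ∎

We now construct maps in both directions between functions on $\mathcal M$ and on $X$, following the scheme of Burago et al. (2014).

**Lemma 5.6.** *There is a linear map $\mathcal I:C^2(\mathcal M)\to\mathbb R^X$ such that*
$$\max_x|\mathcal If(x)-f(x)|\le Ch\|f\|_{C^1},\qquad\mathcal E(\mathcal If)\le\mathcal D(f)+o(1)\|f\|_{C^2}^2.$$

*Proof.* Let $p_l=\nabla(f\circ\Psi_l)(0)$. Let $v_l$ be the minimizer defining $p_l\cdot\mathbf A(Q)p_l$ in chart $l$. It is unique and linear in $p_l$, and $|v_l|\le dN|p_l|$ on the blocks of $Q$ by the maximum principle. Set
$$\mathcal If=f(\Psi_l(0))+bv_l\ \text{ on }X_l,\qquad\mathcal If=f\ \text{ at exterior points}.$$
The first bound follows. For the second, assume that $\|f\|_{C^2}=1$.

By (4.2), pairs with $\delta\ge b/2$ contribute $o(a_n)$ to $E(\mathcal If)$. By (5.3) and (5.4), the remaining pairs that lie in a common $X_l$ contribute at most
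$$(1+o(1))\sum_lb^2N^da|p_l|^2+C\sqrt h\,E_0(\mathcal If)\le a_n(\mathcal D(f)+o(1))+o(1)E(\mathcal If).$$

Every other pair has an exterior endpoint. Its second endpoint is exterior or lies in a block of $Q\setminus Q^\circ$, where $\mathcal If=f+O(b+h^2)$. These pairs contribute at most $n^{1+o(1)}\sqrt h\,b^2=o(a_n)$. Sum the contributions and absorb the term $o(1)E(\mathcal If)$. ∎

Let $\mathcal H$ be the span of the eigenfunctions of $\Delta_\rho$ with eigenvalue at most $n^{6\eta}$. Elliptic regularity and the embedding $H^{2d}\subset C^2$ give, for $f\in\mathcal H$,
$$\|f\|_{C^2}\le Cn^{6d\eta}\|f\|_{L^2},\qquad\|\nabla f\|_{C^1}\le Cn^{6d\eta}\mathcal D(f)^{1/2}.\tag{5.5}$$
By (5.2) and Lemma 5.5 with $F=f^2$, the norms $\|\cdot\|_\pi$, $\|\cdot\|_n$ and $\|\cdot\|_{L^2}$ agree on $\mathcal H$ up to a factor $1+o(1)$.

**Lemma 5.7.** *There is a linear map $\mathcal P:\mathbb R^X\to\mathcal H$ such that*
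$$\mathcal D(\mathcal Pu)\le(1+o(1))\,\mathcal E(u),\qquad\|u-\mathcal Pu\|_n^2+\|u-\mathcal Pu\|_\pi^2\le o(1)\,\mathcal E(u).$$

*Proof.* Take a maximal $b$-separated set $\{\xi_i\}$ and sample points $y_i\in B(\xi_i,b)$. Take a partition of unity $\chi_i$ supported in $B(\xi_i,2b)$, with $|\nabla\chi_i|\le C/b$. Let $g=\sum_iu(y_i)\chi_i$, and let $f=\mathcal Pu$ be the $L^2$ projection of $g$ onto $\mathcal H$.

Write $\operatorname{osc}(\xi)$ for the oscillation of $u$ on $X\cap B(\xi,10db)$. On $B(\xi,3db)$ we have $b|\nabla g|\le C\operatorname{osc}(\xi)$ and $|u-g(\xi)|\le\operatorname{osc}(\xi)$. With $\xi_{l,z}=\Psi_l(bz)$ for $z\in Q$, bounded overlap gives
$$b^{-d}\int\operatorname{osc}^2d\nu+\sum_{l,z}\operatorname{osc}(\xi_{l,z})^2\le CE_0(u),\qquad\mathcal D(g)\le Cn^{4\eta}\mathcal E(u).\tag{5.6}$$

Extend $u$ to the terminals of chart $l$ by $u(o_z)=g(\Psi_l(bz))$. The terminal edges incident to the blocks of $Q$, summed over all charts, carry energy at most $n^{o(1)}\Theta^{-1}E_0(u)$. By Lemma 5.4 this is $o(1)E(u)$, as is the error caused by (5.4). Hence
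$$\sum_lN^de_Q^{\,l}(u)\le(1+o(1))E(u),$$
where the superscript indicates the chart. Put $q_l=b^{-1}(\nabla u)_Q^l$. By (5.1) and (5.3),
$$\sum_lh^d|q_l|^2\le(1+o(1))\,\mathcal E(u).\tag{5.7}$$

The lattice sum defining $q_l$ telescopes to the faces of $Q$. Likewise, the integral of $\nabla(g\circ\Psi_l)$ over $[-\frac h2,\frac h2]^d$ reduces to the faces of that cube. Comparing the two gives
$$\Big|h^dq_l-\int_{[-h/2,h/2]^d}\nabla(g\circ\Psi_l)\Big|\le Cb^{d-1}\sum_{z\in Q\setminus Q^\circ}\operatorname{osc}(\xi_{l,z}).$$
There are $O(b^{-d}/N)$ boundary blocks in total. The sum of these errors over $l$ is therefore at most $CN^{-1/2}n^{2\eta}\mathcal E(u)^{1/2}$.

Let $p_l=\nabla(f\circ\Psi_l)(0)$. In the identity $\mathcal D(f)=\int\nabla f\cdot\nabla g\,d\nu$, discard the uncovered set, of measure $O(\sqrt h)$, and replace $\nabla f$ by $p_l$ in each chart. By (5.6) and the preceding estimate,
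$$\mathcal D(f)\le\sum_lh^dp_l\cdot q_l+Ch^{1/4}n^{2\eta}\|\nabla f\|_{C^1}\mathcal E(u)^{1/2}.$$
Also $(\sum_lh^d|p_l|^2)^{1/2}\le\mathcal D(f)^{1/2}+Ch^{1/4}\|\nabla f\|_{C^1}$. Using (5.7), (5.5) and (5.2), we obtain
$$\mathcal D(f)\le(1+o(1))\,\mathcal D(f)^{1/2}\mathcal E(u)^{1/2},$$
which is the first claim.

For the second, write $u(x)-f(x)$ as the sum of $u(x)-g(\xi)$, $g(\xi)-f(\xi)$ and $f(\xi)-f(x)$. Square, average over $\xi\in B(x,b)$, and sum over $x$. By Lemma 4.1(i),
$$\|u-f\|_n^2\le C\int\operatorname{osc}^2d\nu+C\|g-f\|_{L^2}^2+Cb^2\|\nabla f\|_\infty^2.$$
Since $\|g-f\|_{L^2}^2\le n^{-6\eta}\mathcal D(g)$, the right side is at most $Cn^{-2\eta}\mathcal E(u)$, by (5.5) and (5.6). Finally, $\|\cdot\|_\pi^2\le n^{\eta+o(1)}\|\cdot\|_n^2$. ∎

#### 5.2.3 Main Result

*Proof of Theorem 5.1.* Put $\kappa_n=a_nb^d/\bar\omega$. Then the numbers $\hat\lambda_j=\lambda_j/\kappa_n$ are the min-max values of $\mathcal E(u)/\|u\|_\pi^2$. We argue along an arbitrary sequence of samples for which the events above hold.

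Apply $\mathcal I$ to the span of the first $j$ eigenfunctions. Lemmas 5.5 and 5.6 give $\hat\lambda_j\le\mu_j+o(1)$. In particular, $\hat\lambda_j$ is bounded.

For $u$ in the span of the first $j$ eigenvectors, Lemma 5.7 then gives
$$\|\mathcal Pu\|_{L^2}=(1+o(1))\|u\|_\pi,\qquad\mathcal D(\mathcal Pu)\le(1+o(1))\hat\lambda_j\|u\|_\pi^2.$$
Hence $\mu_j\le(1+o(1))\hat\lambda_j$, and $\hat\lambda_j\to\mu_j$.

For the eigenvectors, temporarily take $\phi_1,\dots,\phi_j$ to be $\pi$-orthonormal. The functions $\mathcal P\phi_i$ are bounded in $H^1$. Every subsequence therefore has a further subsequence along which they converge in $L^2$ to an orthonormal family $\psi_i$ with $\mathcal D(\psi_i)\le\mu_i$. By induction on $i$ and the variational principle, $\psi_i$ is an eigenfunction for $\mu_i$.

Lemma 5.7 and the agreement of the norms on $\mathcal H$ give $\|\phi_i-\psi_i\|_n\to0$. In particular $\|\phi_i\|_n\to1$, so the temporary normalization makes no difference. ∎

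### 5.3 Comparison with Related Results

The guarantees in Section 2.1 require at least order $\log n$ neighbors. For the $k$-nearest neighbor graph this order is necessary, because the graph is otherwise disconnected (see Balister et al., 2005, for the plane). Theorem 3.3 lowers the requirement for (1.1) by a factor $\log\log n$ and identifies the optimal constant. Theorem 3.4 removes the growth requirement altogether.

Armstrong and Venkatraman (2023) also reach bounded degree, and they obtain optimal rates, which we do not. Their result concerns constant intensity and discards the points outside the percolation cluster. Ours allows any smooth positive density and keeps every point. The scale invariance of the weights makes this possible: one flat model serves in every chart, so the density enters the limit only through the conformal metric.

## 6 Conclusions and Future Directions

The number of neighbors needed for self-tuning is governed by the index of the rule. The original rule needs $\log n/(d\log\log n)$, while adding the squared scales reduces this to one when $d\ge3$.

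These results are asymptotic. With $k=7$, the traps of Section 4.3 may appear only at very large sample sizes. We have not determined the behavior inside the critical window, the best $k_0$ for $d=2$, or an explicit formula for $\kappa_n$. It would also be of interest to treat bandwidths defined by a fixed perplexity, as in t-SNE.

## Appendix A. Proof of Theorem 5.2

Constants in this appendix depend only on $d$. An *$i$-cube* is a cube of side $3^i$ in the triadic partition of $\mathbb Z^d$, and $Q_i$ is the one centered at the origin.

### A.1 Variational Identities

Assumption 1 gives, for $y\in V_{z'}$ and $|z-z'|_\infty\le1$,
$$|\nabla u(z)|^2\le\Theta e_z(u),\qquad e_z(\ell_p)\le d\Theta|p|^2,\qquad|u(y)-u(o_z)|^2\le4\Theta(e_z(u)+e_{z'}(u)).\tag{A.1}$$
Thus $\mathbf A\le d\Theta I$ and $\mathbf B\le\Theta I$.

Fix $p,q$, and let $v_Q,w_Q$ attain the minimum and maximum defining $\mathbf A(Q)$ and $\mathbf B(Q)$. Telescoping gives $(\nabla v_Q)_Q=p$, so
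$$2p\cdot q\le p\cdot\mathbf Ap+q\cdot\mathbf Bq.$$
Therefore $\mathbf A\ge I/\Theta$, $\mathbf B\ge I/(d\Theta)$ and $\mathbf A_{11}\mathbf B_{11}\ge1$.

Define the flux $\mathbf J_z(u)\in\mathbb R^d$ by $p\cdot\mathbf J_z(u)=e_z(u,\ell_p)$ for all $p$, and let $\mathbf J_Q$ be its average. The first variations give
$$\mathbf J_Q(v_Q)=\mathbf A(Q)p,\qquad(\nabla w_Q)_Q=\mathbf B(Q)q,\qquad e_Q(w_Q)=q\cdot\mathbf B(Q)q,\qquad e_Q(v_Q,w_Q)=p\cdot q.\tag{A.2}$$

Call $u$ *harmonic in $Q$* if $e_Q(u,\varphi)=0$ for all $\varphi$ supported in the blocks of $Q^\circ$. Such a function is harmonic in every subcube. It satisfies $p\cdot\mathbf J_Q(u)=e_Q(u,v_Q)$, and hence
$$|\mathbf J_Q(u)|^2\le\|\mathbf A(Q)\|\,e_Q(u).\tag{A.3}$$

Partition $Q$ into equal subcubes $Q'$. Gluing the functions $v_{Q'}$ gives a competitor for $v_Q$, and $w_Q$ is a competitor for each $w_{Q'}$. Expanding the quadratic functionals about their optimizers gives
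$$\begin{aligned}\operatorname{avg}_{Q'}e_{Q'}(v_Q-v_{Q'})&=p\cdot\big(\operatorname{avg}_{Q'}\mathbf A(Q')-\mathbf A(Q)\big)p,\\ \operatorname{avg}_{Q'}e_{Q'}(w_Q-w_{Q'})&=q\cdot\big(\operatorname{avg}_{Q'}\mathbf B(Q')-\mathbf B(Q)\big)q.\end{aligned}\tag{A.4}$$
In particular, each matrix is at most its average over subcubes.

By symmetry, $\mathbb E\mathbf A(Q_i)=\bar A_iI$ and $\mathbb E\mathbf B(Q_i)=\bar B_iI$ for scalars $\bar A_i,\bar B_i$. Define
$$\alpha_i=\|d^{-1}\operatorname{tr}\mathbf A(Q_i)\|_{L^{4d}(\mathbb P)},\qquad\beta_i=\|d^{-1}\operatorname{tr}\mathbf B(Q_i)\|_{L^{4d}(\mathbb P)},\qquad\tau_i=\alpha_i\beta_i.$$
These sequences are nonincreasing, and $1\le\bar A_i\bar B_i\le\tau_i\le d\Theta^2$.

### A.2 Closing the Duality Gap

**Lemma A.1.** *For every $\gamma>0$ there is an integer $K=K(\gamma,d)\ge1$ such that $\tau_m\le1+\gamma$ whenever*
$$m\ge K,\qquad3^m\ge\Theta^{20},\qquad\tau_{m-K}\le(1+1/K)\tau_m,\qquad\tau_i\le2\cdot3^{(m-i)/8}\tau_m\ \text{ for all }i\le m.$$

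*Proof.* It suffices to show that $\tau_m\to1$ along any sequence of networks and scales satisfying the hypotheses with $K\to\infty$. The notation $o(1)$ refers to this limit.

Write $Q=Q_m$, $\alpha=\alpha_m$, $\beta=\beta_m$ and $t=\sqrt{\alpha\beta}\ge1$. By monotonicity, each bound on $\tau_i/\tau_m$ also bounds $\alpha_i/\alpha$ and $\beta_i/\beta$.

*Step 1: concentration at the top scales.* Fix $j\ge0$. Bound $\mathbf A(Q_{m-j})$ by its average over $(m-K)$-cubes. These cubes split into $O(1)$ independent families, and $\bar A_{m-K}\le\alpha_{m-K}\le(1+1/K)\alpha$. The Marcinkiewicz–Zygmund inequality gives
$$\mathbf A(Q_{m-j})\le(1+Z)\alpha I,\qquad Z\ge0,\quad\|Z\|_{L^{4d}}\to0.$$
The variable $Y=\operatorname{tr}\mathbf A(Q_{m-j})/(d\alpha)$ satisfies $Y\le1+Z$ and $\|Y\|_{L^{4d}}\ge1$. Hence $\|Y\wedge1\|_{L^{4d}}\to1$, and $Y\to1$ in probability.

The eigenvalues of $\mathbf A(Q_{m-j})/\alpha$ are at most $1+Z$ and have mean $Y$. Thus $\mathbf A(Q_{m-j})/\alpha\to I$ in probability. Likewise $\mathbf B(Q_{m-j})/\beta\to I$.

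*Step 2: bounds at all scales.* For an $(m-j)$-cube $Q'$, Markov's inequality gives
$$\mathbb P\big(\|\mathbf A(Q')\|>C3^{j/2}\alpha\big)\le(2d/C)^{4d}\,3^{-3dj/2}.$$
There are $3^{dj}$ such cubes in $Q$. The same holds for $\mathbf B$. For large $C$, with probability at least $1/2$, every $i$-cube $Q'\subset Q$ with $0\le i\le m$ therefore satisfies
$$\|\mathbf A(Q')\|\le C3^{(m-i)/2}\alpha,\qquad\|\mathbf B(Q')\|\le C3^{(m-i)/2}\beta.\tag{A.5}$$

Fix an integer $J\ge1$. Choose realizations on which (A.5) holds and the limits of Step 1 hold for $Q$ and all its $(m-J)$-cubes. The rest of the proof is deterministic.

*Step 3: local averages.* Take $p=\mathbf e_1/\sqrt\alpha$, $q=\mathbf e_1/\sqrt\beta$, $v=v_Q$ and $w=w_Q$. Both functions have energy $1+o(1)$. By (A.4), $e_{Q'}(v-v_{Q'})$ and $e_{Q'}(w-w_{Q'})$ tend to zero on every $(m-J)$-cube $Q'$. By (A.2), (A.3) and (5.1), on these cubes
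$$e_{Q'}(v,w)=\frac1t+o(1),\qquad\mathbf J_{Q'}(v)=\sqrt\alpha\,(\mathbf e_1+o(1)),\qquad(\nabla w)_{Q'}=\sqrt\beta\,(\mathbf e_1+o(1)).\tag{A.6}$$

Let $g=w-\sqrt\beta\,\ell_{\mathbf e_1}$ and $G(z)=g(o_z)$. Add a constant to $w$ so that $G$ has mean zero on $Q$.

Use the averaged $\ell^2$ norm and inner product on $Q$. Let $\Pi_i$ denote averaging over $i$-cubes, and write $\mathbf J$ for the field $z\mapsto\mathbf J_z(v)$. By (A.3), (5.1), (A.5) and (A.6),
$$\|\Pi_i\mathbf J\|\le C3^{(m-i)/4}\sqrt\alpha,\qquad\|\Pi_i\nabla g\|\le C3^{(m-i)/4}\sqrt\beta,\qquad\|\Pi_{m-J}\nabla g\|=o(\sqrt\beta).\tag{A.7}$$
Also $e_Q(g)\le C\Theta^2$. The one-sided differences of $G$ thus have norm at most $C\Theta^{3/2}$, and $\|G\|\le C3^m\Theta^{3/2}$ by the discrete Poincaré inequality.

Expanding $\mathbf J=\Pi_m\mathbf J+\sum_{i=1}^m(\Pi_{i-1}-\Pi_i)\mathbf J$ shows that every field $H$ satisfies
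$$|\langle H,\mathbf J\rangle|\le C\sqrt\alpha\,\Big(|\Pi_mH|+\sum_{i=1}^m3^{(m-i)/4}\|H-\Pi_iH\|\Big).\tag{A.8}$$

*Step 4: $G$ is small.* Consider two $(i-1)$-cubes $Q',Q''$ that share a face. The difference of the means of $G$ on them equals the sum of its forward differences in the normal direction against a tent function. This function is supported in $Q'\cup Q''$, and has height $3^{i-1}/|Q'|$ and slope $1/|Q'|$.

Replacing forward differences by centered ones costs at most $C$ times the average absolute one-sided difference on $Q'\cup Q''$. The tent is a sum, over $0\le s<i$, of functions that are constant on $s$-cubes and bounded by $C3^s/|Q'|$. Averaging squares over pairs of cubes gives
$$\|\Pi_{i-1}G-\Pi_iG\|\le C\sum_{s<i}3^s\|\Pi_s\nabla g\|+C\Theta^{3/2}.$$

Put $\zeta_i=3^{-m}\beta^{-1/2}\|G-\Pi_iG\|$. Summing over scales, and using $\beta\ge1/(d\Theta)$ and $3^m\ge\Theta^{20}$, we get
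$$\zeta_i\le C\sum_{s<i}(m-s)3^{s-m}\beta^{-1/2}\|\Pi_s\nabla g\|+C3^{-3m/4}.$$
By (A.7), this yields two bounds:
$$\zeta_i\le C(m-i+1)3^{-3(m-i)/4},\qquad\zeta_i\le\zeta_m\le C(J+1)3^{-3J/4}+o(1).\tag{A.9}$$

*Step 5: a div-curl argument.* Let $\chi(z)=\chi_0(z/3^m)$, where $\chi_0$ is smooth, is supported in $(-\frac14,\frac14)^d$, and has integral one. Write $D\chi$ for its gradient, and extend $\chi$ to be constant on blocks. For $x\in V_z$ and $y\in V_{z'}$ with $|z-z'|_\infty\le1$,
$$(\chi g)(x)-(\chi g)(y)=\chi(z)(g(x)-g(y))+G(z)D\chi(z)\cdot(z-z')+\mathrm{err},$$
where
$$|\mathrm{err}|\le C3^{-m}|g(y)-G(z)|+C3^{-2m}|G(z)|.$$
The error vanishes unless $z$ is within distance one of the support of $\chi$. By (A.1) and Cauchy–Schwarz, its contribution to $e_Q(v,\chi g)$ is at most $C3^{-m}\Theta^2=o(1)$. Since $v$ is harmonic, $e_Q(v,\chi g)=0$. Therefore
$$\operatorname{avg}_{z\in Q}\chi(z)e_z(v,w)-\sqrt\beta\,\langle\chi\mathbf e_1,\mathbf J\rangle+\langle GD\chi,\mathbf J\rangle=o(1).\tag{A.10}$$

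In the first two terms, replace $\chi$ by $\Pi_{m-J}\chi$. In the first this costs $O(3^{-J})$. In the second, apply (A.8) to $H=(\chi-\Pi_{m-J}\chi)\mathbf e_1$. Here $\Pi_mH=0$ and $\|H-\Pi_iH\|\le C3^{-((m-i)\vee J)}$, so the cost is $O(t3^{-3J/4})$. By (A.6), the first two terms together equal
$$\frac1t-t+t\big(O(3^{-3J/4})+o(1)\big).$$

For the third term, take $H=GD\chi$. Then
$$|\Pi_mH|\le C\sqrt\beta\,\zeta_m,\qquad\|H-\Pi_iH\|\le C\sqrt\beta\,(\zeta_i+3^{i-m}\zeta_m).$$
By (A.9), $\zeta_i\le C\zeta_m^{1/2}(m-i+1)^{1/2}3^{-3(m-i)/8}$. So (A.8) bounds the third term by $Ct\zeta_m^{1/2}$.

Dividing (A.10) by $t$ now gives
$$1-1/\tau_m\le C(J+1)^{1/2}3^{-3J/8}+o(1).$$
Since $J$ is arbitrary, $\tau_m\to1$. ∎

### A.3 Selecting a Scale

Let $K_1=K(1,d)$. Choose $\lambda>1$ with $\lambda^{K_1}\le1+1/K_1$ and $\lambda\le3^{1/8}$. Put $M=\lceil C\log\Theta\rceil$, and let $m_0$ maximize $\lambda^i\tau_i$ over $0\le i\le M$.

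Since $1\le\tau_i\le d\Theta^2$, we have $m_0\ge M-\log_\lambda(d\Theta^2)$. For large $C$, this gives $m_0\ge K_1$ and $3^{m_0}\ge\Theta^{20}$. By maximality, $\tau_i\le\lambda^{m_0-i}\tau_{m_0}$ for $i\le m_0$. Lemma A.1 therefore gives $\tau_{m_0}\le2$.

It follows that $\tau_i\le2\cdot3^{(m-i)/8}\tau_m$ for all $m\ge m_0$ and $i\le m$. Now fix $\gamma\in(0,1)$ and let $K=K(\gamma,d)$. Since $(1+1/K)^K\ge2$, one of $m=m_0+K,m_0+2K,\dots,m_0+K^2$ satisfies $\tau_{m-K}\le(1+1/K)\tau_m$. A second application of Lemma A.1 gives a scale with
$$\bar A_m\bar B_m\le1+\gamma,\qquad3^m\le3^{K^2}\Theta^C.$$

Finally, let $Q$ have side $N\ge N_0\Theta^{C_*}$, and bound $\mathbf A(Q)$ and $\mathbf B(Q)$ by their averages over $m$-cubes. The entries of the summands are bounded by $d\Theta$, and $\bar A_m,\bar B_m\ge1/(d\Theta)$. Hoeffding's inequality, applied to $O(1)$ independent families, shows that
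$$\mathbf A(Q)\le(1+\gamma)\bar A_mI,\qquad\mathbf B(Q)\le(1+\gamma)\bar B_mI$$
outside an event of probability at most $C\exp(-c\gamma^2\Theta^{-4}(N/3^m)^d)$. Since $d\ge2$, this is at most $e^{-N}$ for suitable $C_*(d)$ and $N_0(\gamma,d)$.

Subadditivity and duality give $1/\bar B_m\le a\le\bar A_m$. Hence $\bar A_m\le(1+\gamma)a$ and $\bar B_m\le(1+\gamma)/a$. Replacing $\gamma$ by $\gamma/3$ proves the theorem. ∎
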